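\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Bh}{\mathsf{B}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxplus}
\newcommand{\one}{\mathbf{1}}

\title{Exact Graphical Complexity of Capacity-Achieving LDGM-LDPC Codes Over Low-Noise Binary-Symmetric and Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of edges per information-bit in the factor-graph of an LDGM-LDPC code is studied over a binary-input symmetric-output memoryless (BISOM) channel with capacity $C$ and Bhattacharyya parameter $B$. A lower-bound is proved for all such codes of positive rate and vanishing bit-error probability, under any decoder. If $1-C\le 10^{-6}B$, as holds for all sufficiently low-noise binary-symmetric and Gaussian channels, the bound is met exactly by codes that achieve capacity under belief-propagation. For these channels, with no restriction on the LDGM rate, the least complexity is $3+(1+6/D)/C$. Here $D$ is an extremal average-degree of graphs. It equals $1+1/B$ when $1/B$ is an integer and is always within $B$ of that value. The optimum over arbitrary capacity-achieving Tanner graphs with punctured bits is determined for the same channels.
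\end{abstract}
\begin{IEEEkeywords}
Graphical complexity, punctured codes, cycle codes, stability condition, spatial coupling.
\end{IEEEkeywords}

\section{Introduction}

A sparse-graph code is judged by how close its rate is to capacity and by how many edges its decoder must process. Sason and Urbanke \cite{SU} showed that these aims conflict when every variable-node is transmitted: a gap $\epsilon$ to capacity requires $\Omega(\log\frac1\epsilon)$ edges per information-bit. Punctured bits remove the conflict. Pfister, Sason and Urbanke \cite{PSU} achieved the capacity $C$ of low-noise erasure channels with $3+2/C$ edges per information-bit. They also gave lower-bounds for random puncturing, which were developed further in \cite{SW}. They observed that their method gives nothing when every check contains a punctured bit, and asked for bounds valid for all puncturing patterns \cite[Remark 1]{PSU}. Hsu and Anastasopoulos \cite{HA} proved that LDGM-LDPC codes of large fixed degrees achieve the capacity of any BISOM channel under maximum-likelihood decoding; see also \cite{WM}. Recently, Kasai proved that MacKay-Neal codes with six edges per transmitted bit achieve capacity at the rates $3/\ell$, $\ell\ge4$. This holds under MAP decoding \cite{K2} and, after spatial coupling, under belief-propagation (BP) \cite{K1}.

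Raina and Spasojevi\'c \cite{RS} sought a decoder-independent lower-bound for irregular LDGM-LDPC codes, and separately gave a stability condition for the erasure channel. They puncture the LDPC bits with probability $1-\Theta(\epsilon)$. Their bound on a weighted average of the check degrees then tends to $1$ as $\epsilon\to0$. It comes with no matching construction, and none of the works above determines how many edges are needed.

This paper determines that number for a class of low-noise channels, where it turns out to be set by a stability condition. Let $\chi$ be the number of edges per information-bit, and let $D=D(B)$ be the constant of Definition \ref{defD}. On every BISOM channel, LDGM-LDPC codes of positive rate and vanishing bit-error probability are shown to satisfy
\begin{equation}\label{intro}
\liminf\chi\ \ge\ 3+\frac{1+\mu}{C},\qquad \mu=\min\Bigl\{\frac12,\frac6D\Bigr\}.
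\end{equation}
Suppose further that
\begin{equation}\label{low}
1-C\le10^{-6}B .
\end{equation}
Then $\mu=6/D$, and codes are constructed that meet \eqref{intro} with equality and achieve capacity under BP. If $1/B$ is an integer, the optimum is exactly
\begin{equation}\label{closed}
3+\frac1C\Bigl(1+\frac{6B}{1+B}\Bigr).
\end{equation}
Otherwise it exceeds \eqref{closed} by at most $6B^3/C$. Since \eqref{intro} holds at all positive rates, an LDGM-LDPC code saves no edges on these channels by operating below capacity. Under \eqref{low}, the optimum over all capacity-achieving Tanner graphs with punctured bits is $3-(1-6/D)/C$, slightly more than two. To my knowledge, these are the first matching bounds on the edge count of capacity-achieving codes with punctured bits.

The lower-bound rests on cycle codes of graphs. Decreusefond and Z\'emor \cite{DZ} bounded their block-error threshold on the binary-symmetric channel for regular graphs. Tillich and Z\'emor \cite{TZ} gave matching codes, and Nelson and van Zwam \cite{NZ} extended the bound to all graphs using non-backtracking walks. Liu and Urbanke \cite{LU} showed that stability is necessary for bitwise MAP decoding of random LDPC ensembles. What is needed here is equivocation linear in the block-length, for arbitrary graphs and channels, with the sharp constant. Its proof uses the truncated second-moment method familiar from percolation on trees \cite{Ly}. The construction is a spatially coupled code of MacKay-Neal type \cite{Ma}, analyzed by the potential method of \cite{KRU,KYMP}, as in \cite{K1}. The new difficulty is that an optimal code must operate at the limit of stability.

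Section \ref{prelim} fixes notation. Section \ref{lower} finds a cycle code inside any LDGM-LDPC code and derives \eqref{intro}. Section \ref{constr} describes the construction, and Section \ref{stab} proves its stability and optimality. Sections \ref{concl} and \ref{disc} summarize the results and their limits. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{prelim}

The channel is described by the law $W$ of its log-likelihood ratio (LLR) given the input $0$. Its Bhattacharyya parameter $B$ is assumed to lie in $(0,1)$. The number of ones in a binary matrix $G$ is $|G|$.

\subsection{LDGM-LDPC Codes}
Let $G$ and $H$ be arbitrary binary matrices of sizes $m\times n$ and $c\times m$. They define the code
\[
\mathcal C=\{{\bf X_1}:\ {\bf X_1}={\bf X_2}G,\ {\bf X_2}H^T={\bf 0}\}.
\]
The $n$ \emph{outputs} ${\bf X_1}$ are transmitted, and the $m$ \emph{LDPC bits} ${\bf X_2}$ are not. The LDGM rate $m/n$ is unrestricted. With $k=\dim\mathcal C$, the complexity is the number of edges of the factor-graph of \cite{RS} per information-bit:
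\[
\chi=\frac{n+|G|+|H|}{k}.
\]
Let ${\bf Y}$ be the received word for a uniform codeword. By channel symmetry, the equivocation $H({\bf X_1}|{\bf Y})$ equals
\begin{equation}\label{equiv}
\mathcal E(\mathcal C)=\E\log_2\sum_{x\in\mathcal C}\exp\Bigl(-\sum_{i:x_i=1}L_i\Bigr),
\end{equation}
where the $L_i$ are independent with law $W$. In particular, passing to a sub-code does not increase $\mathcal E$.

A sequence of codes with $n\to\infty$ is \emph{reliable} if $\liminf k/n>0$ and $\mathcal E=o(n)$. By Fano's inequality, $\mathcal E=o(n)$ whenever some decoder has vanishing bit-error probability. A reliable sequence is \emph{capacity-achieving} if $k/n\to C$.

\subsection{Densities}
The following facts are standard \cite[Ch.~4]{MCT}, \cite{KYMP}. The variable-node and check-node convolutions of symmetric LLR densities are written $\vn$ and $\cn$. The perfect and useless densities are $\Delta_\infty$ and $\Delta_0$. For $L$ with density $a$, put $Z=1/\cosh(L/2)$ and
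\[
\Bh(a)=\E Z,\qquad M_j(a)=\E(1-Z^2)^j,\qquad \h(a)=\sum_{j\ge1}\gamma_j\,(1-M_j(a)).
\]
The weights $\gamma_j=1/(2j(2j-1)\ln2)$ sum to one, and $\h$ is the entropy functional. Thus $\h(W)=1-C$ and $\Bh(W)=B$. One has
\begin{equation}\label{BH}
\Bh(a)^2\le\E Z^2=1-M_1(a)\le\h(a).
\end{equation}
The functional $\Bh$ is multiplicative under $\vn$. At a check-node, $1-Z^2=\prod_i(1-Z_i^2)$. Hence each $M_j$ is multiplicative under $\cn$, and $Z\le(\sum_iZ_i^2)^{1/2}\le\sum_iZ_i$. The duality rule reads
\begin{equation}\label{dual}
\h(a\vn b)=\h(a)+\h(b)-\h(a\cn b)=\sum_j\gamma_j(1-M_j(a))(1-M_j(b)).
\end{equation}
Degradation does not increase any $M_j$. Both convolutions are weakly continuous and preserve the degradation order. Sequences that are monotone in this order converge weakly.

\subsection{Graphs}
Graphs are finite and may have loops and parallel edges. An edge of $\Gamma=(V,E)$ consists of two half-edges $e,\bar e$. The vertex of $e$ is $v(e)$, and $\partial v$ is the set of half-edges at $v$. The average degree is $\bar d=2|E|/|V|$. The non-backtracking matrix $K$ is defined by
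\[
(K\psi)_e=\sum_{f\in\partial v(e)\setminus\{e\}}\psi_{\bar f},
\]
and its spectral radius is $\rho$. The \emph{cycle code} of $\Gamma$ consists of the edge sets that have even degree at every vertex.

\begin{mydef}\label{defD}
$\displaystyle D=D(B)=\sup_\Gamma\frac{\bar d(\Gamma)}{\max\{1,B\rho(\Gamma)\}}$.
\end{mydef}

Let $A$ be the adjacency matrix and $\mathrm{Deg}$ the diagonal matrix of degrees. The matrix $S(z)=I-zA+z^2(\mathrm{Deg}-I)$ of the Ihara-Bass formula \cite{Ba} acts by
\begin{equation}\label{S}
(S(z)\phi)_v=(1-z^2)\phi_v-z\sum_{e\in\partial v}(\phi_{v(\bar e)}-z\phi_v).
\end{equation}
It is symmetric, with non-positive off-diagonal entries for $z>0$. So if $S(z)\phi\ge0$ for a positive vector $\phi$, then $\mathrm{diag}(\phi)S(z)\mathrm{diag}(\phi)$ is diagonally dominant and $S(z)\succeq0$. The upper-bound in the next lemma is essentially that of \cite{AHL}.

\begin{lem}\label{graph}
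(a) Let $0<z<1$ and $z\rho<1$. Put $\psi=(I-zK)^{-1}\one$ and $\phi_v=1+z\sum_{e\in\partial v}\psi_{\bar e}$. Then $\phi_{v(e)}-z\phi_{v(\bar e)}>0$ for all $e$, and $S(z)\phi=(1-z^2)\one$.

(b) $1+1/B-B\le D\le1+1/B$, with equality on the right if $1/B$ is an integer.
\end{lem}
\begin{proof}
The vector $\psi$ is positive, and $\psi=\one+zK\psi$ gives $\phi_{v(e)}=\psi_e+z\psi_{\bar e}$. Hence $\phi_{v(e)}-z\phi_{v(\bar e)}=(1-z^2)\psi_e$. Substitution in \eqref{S} proves (a).

For every $z$ as in (a), $0\le\one^TS(z)\one=|V|(1-z)(1-z(\bar d-1))$. Thus $\bar d\le1+\max\{1,\rho\}$, which gives $D\le1+1/B$. A $(j+1)$-regular graph with $j=\lceil1/B\rceil$ has $\rho=j$. It gives $D\ge1/B+1/(Bj)$, and $1\le Bj<1+B$.
\end{proof}

\section{Cycle Codes As Sub-Codes of LDGM-LDPC Codes}\label{lower}

In this section, two obstructions to reliable decoding are identified and turned into a count of edges.

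\begin{lem}\label{light}
In a sequence of linear codes with $\mathcal E=o(n)$, any linearly independent family of codewords of total weight $O(n)$ has $o(n)$ members.
\end{lem}
\begin{proof}
Otherwise, along a subsequence, there are $\eta n$ independent codewords of weight at most $\omega$, for constants $\eta,\omega>0$. Choose $x_1,\dots,x_r$ among them greedily, so that $x_j$ has a one in a position $i_j$ where all earlier choices vanish. When no further choice is possible, the chosen supports cover at least $\eta n$ positions. So $r\ge\eta n/\omega$.

Let ${\bf X}$ be a uniform codeword. The unordered pair $\{{\bf X},{\bf X}+x_j\}$ determines $X_{i_{j+1}},\dots,X_{i_r}$. Given this pair, $X_{i_j}$ is a uniform bit seen through at most $\omega$ channel uses. By the chain rule and \eqref{BH},
\[
\mathcal E\ge\sum_jH(X_{i_j}\mid{\bf Y},X_{i_{j+1}},\dots,X_{i_r})\ge rB^{2\omega},
\]
a contradiction.
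\end{proof}

\begin{thm}\label{cycle}
If graphs with $|V|+|E|=O(n)$ have cycle codes of equivocation $o(n)$, then $2|E|\le D|V|+o(n)$.
\end{thm}
Appendix \ref{appA} contains the proof. Call an output \emph{active} if it is not identically zero on $\mathcal C$, and let $n'$ be the number of active outputs.

\begin{thm}\label{lb}
Let $\mu=\min\{1/2,6/D\}$. Every reliable sequence of LDGM-LDPC codes satisfies
\begin{equation}\label{count}
|G|+|H|\ge3k+\mu n'-o(n),
\end{equation}
and consequently $\liminf\chi\ge3+(1+\mu)/C$.
\end{thm}
\begin{proof}
Since $k=I({\bf X_1};{\bf Y})+\mathcal E\le n'C+o(n)$ and $n\ge n'$, the second claim follows from the first. For the first, it may be assumed that $|G|+|H|\le4n$.

\emph{Reduction.} Apply the following operations for as long as possible.
\begin{itemize}
\item Delete a row of $H$ that depends on the other rows.
\item If $u\ne0$, $uH^T=0$ and $uG=0$, fix one bit in the support of $u$ to zero and delete it.
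\item If an LDPC bit has no edge in $G$ and lies in one check, delete the bit and the check. If it has no edge in $G$ and lies in two checks, replace them by their sum and delete the bit.
\end{itemize}
Each operation preserves $\mathcal C$, decreases $m+c$, and increases neither $m$ nor $|G|+|H|$. At the end, ${\bf X_2}\mapsto{\bf X_2}G$ is injective on the LDPC code, $k=m-c$, and $m=O(n)$. Every bit without an edge in $G$ lies in at least three checks.

\emph{Counting.} Assign each active output to one of its neighbors in $G$, called its \emph{owner}. Let bit $i$ have $g_i$ edges in $G$ and $h_i$ edges in $H$, and let it own $o_i\le g_i$ outputs. Then
\begin{equation}\label{ident}
|G|+|H|-3k-\mu n'=3c+\sum_i\delta_i,\qquad\delta_i=g_i+h_i-3-\mu o_i .
\end{equation}
As $\mu\le1/2$, only three kinds of bits can have $\delta_i<0$:
\begin{itemize}
\item bits with $h_i=0$, for which $\delta_i\ge-3$;
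\item \emph{pendant bits}, with $h_i=1$, for which $\delta_i\ge-3/2$;
\item \emph{edge bits}, with $h_i=2$ and $g_i=o_i=1$, for which $\delta_i=-\mu$.
\end{itemize}
Nonzero LDPC codewords with disjoint supports map to independent words of $\mathcal C$ of total weight at most $|G|$. By Lemma \ref{light}, every such disjoint family has $o(n)$ members. In particular, only $o(n)$ bits have $h_i=0$.

Form a graph $\Gamma$ whose vertices are the $c$ checks and whose edges are the edge bits. Distinct edge bits feed distinct outputs, so the cycle code of $\Gamma$ is a sub-code of $\mathcal C$. Let the tree components of $\Gamma$ have $c_0$ vertices and $e_0$ edges in total, and let the other components have $c_1$ vertices and $e_1$ edges. There are $c_0-e_0$ trees. There are $o(n)$ other components, since each contains a cycle.

Let $p$ be the number of pendant bits. In each component, all but at most one of the attached pendant bits can be paired by edge-disjoint paths: take a pairing of least total length in a spanning tree. Each pair, together with its path, is an LDPC codeword, and these codewords are disjoint. So there are $o(n)$ pairs. This and Theorem \ref{cycle} give
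\begin{equation}\label{two}
p+e_0\le c_0+o(n),\qquad 2e_1\le Dc_1+o(n).
\end{equation}
Therefore
\[
-\sum_i\delta_i\le\tfrac32p+\mu(e_0+e_1)+o(n)\le\tfrac32c_0+3c_1+o(n)\le3c+o(n),
\]
and \eqref{ident} yields \eqref{count}.
\end{proof}

\begin{corr}\label{tanner}
Let a reliable sequence be represented by Tanner graphs with $n$ transmitted bits and any set of punctured bits. Then the graphs have at least $3k-(1-\mu)n-o(n)$ edges.
\end{corr}
\begin{proof}
Let $H$ be the parity-check matrix of the graph, and let $G$ copy the active transmitted bits. Then $|G|=n'\le n$, and \eqref{count} applies.
\end{proof}

The LDGM rate is taken to be at most one in \cite{RS}. That restriction gives a further bound.

\begin{corr}\label{rateone}
If $D\ge4$, every capacity-achieving sequence with $m\le n$ satisfies
\[
\liminf\chi\ge4+\frac{1-D(1-C)/2}{C}.
\]
\end{corr}
\begin{proof}
Assume again that $|G|+|H|\le4n$, and reduce the code as above. The columns of $G$ on an information set are independent, so they contain a nonsingular $k\times k$ submatrix. Owners can therefore be chosen so that $k$ distinct bits own an output. Each of these has $g_i+h_i\ge4$, unless it is one of the three kinds listed above. By \eqref{two},
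\[
|G|+|H|\ge4k-2p-e_0-e_1-o(n)\ge4k-Dc/2-o(n).
\]
Finally, $c=m-k\le n-k$.
\end{proof}

\begin{rem}
Revealing a vanishing fraction of $m=O(n)$ LDPC bits changes the equivocation by $o(n)$. The bounds therefore also hold in the limit considered in \cite{RS}, where the puncturing probability tends to one.
\end{rem}

\section{A Punctured Code With Variable Degrees Two and Three}\label{constr}

In this section and the next, \eqref{low} is assumed and $\zeta=10^{-3}$. The proof of Theorem \ref{lb} suggests the construction. The transmitted bits should be the edges of a graph of average degree close to $D$, and the punctured bits should have degree three.

\begin{rem}
For the binary-symmetric channel with crossover probability $q$, the ratio $(1-C)/B$ is $O(\sqrt q\log\frac1q)$. For the Gaussian channel with noise variance $\sigma^2$, it is the mean of the integrable function $e^{l/2}\log_2(1+e^{-l})$ under $\mathcal N(0,4/\sigma^2)$, and so it is $O(\sigma)$. Both channels satisfy \eqref{low} once the noise is small enough.
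\end{rem}

By Definition \ref{defD}, a graph $\Gamma$ and a number $\theta\in(0,1)$ can be chosen with $\theta B\rho<1$ and with $d=\theta\bar d$ arbitrarily close to $D$. Put $z=\theta B$ and $W_\theta=\theta W+(1-\theta)\Delta_\infty$. By \eqref{low} and \eqref{BH},
\begin{equation}\label{small}
\Bh(W_\theta)=z,\qquad\h(W_\theta)\le\zeta^2z,\qquad z\le B\le\zeta^2.
\end{equation}

\begin{lem}\label{tame}
The graph $\Gamma$ can be replaced by one with the same $\bar d$ and the following properties.

(a) All degrees are at most $3/z$.

(b) If $\eta,\gamma>0$ and $(1+\eta)T\le zKT+\gamma\one$ entrywise, then
\[
\frac z{|V|}\sum_eT_e\le\frac{(1+\eta)\gamma}{\eta(1-3z)}.
\]
\end{lem}
\begin{proof}
Take $\phi$ from Lemma \ref{graph}(a). Replace each edge $uv$ with $\phi_u>2\phi_v$ by a loop at $v$. In the sum in \eqref{S}, the vertex $u$ loses a positive term. At $v$, the term $\phi_u-z\phi_v$ is replaced by the smaller quantity $2(1-z)\phi_v$. So the new graph has $S(z)\phi\ge0$, and hence $S(z)\succeq0$. Every term of the sum at a vertex $v$ is now at least $(\frac12-z)\phi_v$, which gives (a). The positive vector $\psi_e=\phi_{v(e)}-z\phi_{v(\bar e)}$ satisfies $(\psi-zK\psi)_e=(S(z)\phi)_{v(e)}\ge0$. Thus the new graph has $z\rho\le1$.

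For (b), put $\vartheta=1/(1+\eta)$. Let $\psi',\phi'$ be given by Lemma \ref{graph}(a) for the new graph at the point $\vartheta z$. Since $(I-\vartheta zK)^{-1}$ is non-negative, $T\le\vartheta\gamma\psi'$. So $z\sum_eT_e\le\gamma\sum_v\phi'_v$. Moreover,
\[
S(\vartheta z)=\vartheta S(z)+(1-\vartheta)\bigl(I-\vartheta z^2(\mathrm{Deg}-I)\bigr)\succeq(1-\vartheta)(1-3z)I .
\]
Hence $\sum_v\phi'_v\le\one^TS(\vartheta z)^{-1}\one\le|V|/((1-\vartheta)(1-3z))$.
\end{proof}

From now on, $\Gamma$ is the graph of Lemma \ref{tame}. Put
\[
\tau=\bar d\,\h(W_\theta)=d(1-C)\le3\zeta^2,
\]
and fix a rational $t$ with $3\tau/2<t\le5\zeta^2$.

\begin{mydef}\label{ens}
The \emph{uncoupled ensemble} has $N$ checks. It has one edge type for each half-edge of $\Gamma$, and one edge type for the punctured bits.
\begin{itemize}
\item Each $v\in V$ contributes $N/|V|$ checks, each with one socket of every type $e\in\partial v$. A fraction $t$ of these checks have two punctured sockets, and the others have three.
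\item Each edge $\{e,\bar e\}$ contributes $N/|V|$ bits of degree two, with sockets of types $e$ and $\bar e$. Independently, each such bit is kept as a transmitted bit with probability $\theta$. Otherwise it is fixed to zero and deleted.
\item There are $(1-t/3)N$ punctured bits of degree three.
\end{itemize}
The \emph{coupled ensemble}, of width $w$ and length $J$, has a copy of these nodes at each integer position, as in \cite{KRU}. On each side, the sockets of a given type and position are split at random into $w$ equal groups, numbered $0,\dots,w-1$. Variable group $j$ at position $i$ is matched at random with check group $j$ at position $i+j$. All bits outside positions $1,\dots,J$ are fixed to zero and deleted, as are all empty checks.
\end{mydef}

\section{Stability Condition for Message-Passing Decoding of the Punctured Code}\label{stab}

As $N\to\infty$, the bit-error probability after any fixed number of BP iterations is given by density-evolution \cite{MCT,KRU}. A deleted bit acts as a perfectly received bit, so the degree-two bits see the channel $W_\theta$.

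Let $x_e$ and $a_e$ be the densities of messages to and from the checks on edges of type $e$. Let $y$ and $b$ be the corresponding densities on punctured edges. Put $P(\xi)=t\xi^2+(1-t)\xi^3$, where powers of a density are taken with $\cn$. The fixed-points of the uncoupled ensemble are the solutions of
\begin{equation}\label{DE}
\begin{aligned}
x_e&=W_\theta\vn a_{\bar e}, & a_e&=P(y)\cn\mathop{\cn}_{f\in\partial v(e)\setminus\{e\}}x_f,\\
y&=b\vn b, & b&=s\cn\frac{P'(y)}{3-t},\qquad s=\frac1{|V|}\sum_v\ \mathop{\cn}_{f\in\partial v}x_f .
\end{aligned}
\end{equation}
The \emph{perfect} fixed-point has all densities equal to $\Delta_\infty$.

The linear stability margin $1-z\rho$ may be arbitrarily small. The next theorem isolates the perfect fixed-point uniformly in this margin.

\begin{thm}\label{stable}
Under \eqref{low}, a solution of \eqref{DE} with $1-M_1(y)<\sqrt t$ is perfect.
\end{thm}
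Appendix \ref{appB} contains the proof. The remaining fixed-points are handled through the Bethe entropy.

\begin{mydef}
Let $\mathsf u$ and $\mathsf v$ be vectors of variable-to-check and check-to-variable densities, indexed by edge type. Let $\nu_e$ be the number of edges of type $e$ per check. Define
\begin{align*}
\langle\mathsf u,\mathsf v\rangle&=\sum_e\nu_e\,\h(\mathsf u_e\vn\mathsf v_e),\\
\Phi_{\rm var}(\mathsf v)&=\frac1N\sum_{\rm bits}\h\Bigl(\text{channel}\vn\mathop{\vn}_e\mathsf v_e\Bigr),\\
\Phi_{\rm chk}(\mathsf u)&=\frac1N\sum_{\rm checks}\Bigl[\sum_e\h(\mathsf u_e)-\h\Bigl(\mathop{\cn}_e\mathsf u_e\Bigr)\Bigr].
\end{align*}
Nodes and edges are counted in the uncoupled ensemble before deletion. In the last two lines $e$ runs over the sockets of a node, and the channel is $W_\theta$ or $\Delta_0$. The \emph{potential} is $\Phi=\Phi_{\rm var}+\Phi_{\rm chk}-\langle\mathsf u,\mathsf v\rangle$.
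\end{mydef}

\begin{lem}\label{pot}
Under \eqref{low}, every fixed-point that is not perfect has $\Phi\le\tau/2-t/3<0$.
\end{lem}
\begin{proof}
At a fixed-point,
\begin{align*}
\Phi={}&\frac1{|V|}\sum_{\{e,\bar e\}}\bigl[\h(W_\theta\vn a_e)+\h(W_\theta\vn a_{\bar e})-\h(W_\theta\vn a_e\vn a_{\bar e})\bigr]\\
&+(3-t)\h(y)-\tfrac23(3-t)\h(y\vn b)-\h(s\cn P(y)).
\end{align*}
Let $Y_0,Y_1,Y_2$ be conditionally independent observations of a uniform bit through $W_\theta,a_e,a_{\bar e}$. The bracket equals $\h(W_\theta)-I(Y_1;Y_2|Y_0)$. So the first line is at most $\tau/2$.

Put $\xi_j=M_j(y)$. By \eqref{dual} and \eqref{DE}, the second line equals
\[
\sum_j\gamma_j\Bigl[(1-\tfrac t3)(1-\xi_j)-1+M_j(s)\bigl(\tfrac23(1-\xi_j)P'(\xi_j)+P(\xi_j)\bigr)\Bigr].
\]
Replacing $M_j(s)$ by $1$ bounds this from above by $-\sum_j\gamma_jF(\xi_j)$, where
\[
F(\xi)=(1-\xi)^2\bigl(\tfrac t3+(1-t)\xi\bigr)=\tfrac t3+\xi\bigl[(1-t)(1-\xi)^2-\tfrac t3(2-\xi)\bigr].
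\]
Theorem \ref{stable} gives $\xi_j\le\xi_1\le1-\sqrt t$. Since $t\le1/3$, it follows that $F(\xi_j)\ge t/3$ for every $j$.
\end{proof}

\begin{lem}\label{sat}
Suppose that $\Phi\le-\gamma<0$ at every fixed-point that is not perfect. If $w>\sum_e\nu_e/\gamma$, then for every $J$, density-evolution of the coupled ensemble converges to $\Delta_\infty$ on all edges.
\end{lem}
This is the threshold-saturation argument of \cite{KYMP} with several edge types. Appendix \ref{appC} gives a proof for completeness.

\begin{thm}\label{main}
Let $1-C\le10^{-6}B$. Over capacity-achieving sequences of LDGM-LDPC codes with unrestricted LDGM rate, the least value of $\liminf\chi$ is
\[
3+\frac{1+6/D}{C}.
\]
Over capacity-achieving sequences of Tanner graphs with punctured bits, the least limiting number of edges per information-bit is
\[
3-\frac{1-6/D}{C}.
\]
Both values are attained with bounded degrees and with vanishing bit-error probability under BP.
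\end{thm}
\begin{proof}
By \eqref{small} and Lemma \ref{graph}(b), $\mu=6/D$. The lower-bounds are Theorem \ref{lb} and Corollary \ref{tanner}.

For the upper-bounds, choose $w$ by Lemmas \ref{pot} and \ref{sat}. Then take $J$, the number of iterations and $N$ large, in this order. Some code of the coupled ensemble has arbitrarily small bit-error probability on both transmitted and punctured bits, and has $n$ transmitted bits with $n/(JN)$ arbitrarily close to $d/2$.

This code has $(1-t/3)JN$ punctured bits and at most $(J+w)N$ checks. Its dimension before puncturing is therefore at least $n-tJN/3-wN$. The dimension lost in puncturing is the entropy of the punctured bits given the transmitted bits. This is at most their entropy given ${\bf Y}$, which by Fano's inequality is an arbitrarily small fraction of $n$. The Tanner graph has at most $2n+(3-t)JN$ edges.

Now let $d\to D$, $t-3\tau/2\to0$ and $w/J\to0$ along a diagonal sequence. As $\tau=d(1-C)$, the rate satisfies $\liminf k/n\ge C$, and reliability forces $k/n\to C$. The number of edges is at most
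\[
\bigl(3C-1+6/D+o(1)\bigr)n.
\]
This proves the second formula. For the first, take $H$ to be the parity-check matrix and let $G$ copy the transmitted bits. This adds $2n$ edges and does not affect BP.

It remains to bound the degrees uniformly along the sequence. A check has at most $3/z$ sockets for degree-two bits, each kept with probability $\theta$. So the number $R$ of its transmitted neighbors has $\E R^2\le(1+3/B)^2$. In fact $\theta$ can be kept away from zero, as follows. By the proof of Lemma \ref{graph}(b), $\bar d\le1+1/z$, so $d\le\theta+1/B$. Since $d\to D\ge1+1/B-B$, eventually $\theta\ge1/2$. All degrees are then at most $3+6/B$.
\end{proof}

Lemma \ref{graph}(b) gives $0\le6/D-6B/(1+B)\le6B^3$, with equality on the left when $1/B$ is an integer. This proves the statements about \eqref{closed}.

\section{Conclusion}\label{concl}
A decoder-independent lower-bound on the number of edges was proved for LDGM-LDPC codes, and for Tanner graphs with any puncturing pattern, over every BISOM channel. When $1-C\le10^{-6}B$, it is met by codes that achieve capacity under BP. On these channels, the cost of achieving capacity is fixed exactly by the stability of the degree-two bits.

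\section{Discussion}\label{disc}
The optimal codes have LDGM rate $1+O(B)$, slightly above the range $(0,1]$ considered in \cite{RS}. This is necessary. Under \eqref{low}, the optimum in Theorem \ref{main} is below $4+10^{-5}$, while Corollary \ref{rateone} gives $\liminf\chi\ge5-10^{-6}$ for capacity-achieving codes of LDGM rate at most one.

The constant in \eqref{low} has not been optimized, and it confines the exact result to very low noise. For the binary-symmetric channel it allows crossover probabilities up to about $10^{-15}$. The erasure channel has $1-C=B$ and is covered only by the lower-bounds. Finally, $\chi$ measures the work in one iteration. No bound on the number of iterations is claimed.

\appendices
\section{Proof of Theorem \ref{cycle}}\label{appA}

The plan is to find many paths of non-positive total LLR whose ends lie in a much smaller set of vertices. Sums of these paths give exponentially many codewords that are at least as likely as the transmitted one.

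\emph{Step 1: bounded degree and large girth.} Suppose that $2|E|\ge D|V|+6\eta n$ along a subsequence, with $\eta>0$. Split the vertices into vertices of degree at most a constant $\Delta$. This passes to a sub-code and adds at most $2|E|/\Delta$ vertices. For each fixed $g$, a maximal family of edge-disjoint cycles of length at most $g$ has $o(n)$ edges, by Lemma \ref{light}. Delete these edges, and let $g$ grow slowly. For large $\Delta$, the resulting graphs have degrees at most $\Delta$, girth tending to infinity, and $2|E|\ge D|V|+4\eta n$.

Put $\lambda=\ln(1/B)$. After any further deletion of at most $\eta n$ edges, the average degree is at least $D+2\eta n/|V|$. By Definition \ref{defD}, there is a constant $\kappa>0$ such that every such subgraph has $\ln\rho\ge\lambda+4\kappa$.

\emph{Step 2: a well-spread random path.} Each such subgraph carries a stationary non-backtracking Markov chain on directed edges with entropy rate $\ln\rho$. This is the Parry chain \cite{Pa} of an irreducible block of $K$ with spectral radius $\rho$. Given any probability vector on $E$, fewer than $\eta n$ edges have mass above $1/(\eta n)$, and one of the chains avoids them all. By the minimax theorem, some mixture of the finitely many chains uses each edge, at each given time, with probability at most $1/(\eta n)$.

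Choose a chain from the mixture and run it. Let $e^{-\xi_i}$ be the probability, in that chain, of the $i$th transition taken. The process $(\xi_i)$ is stationary and non-negative, with
\[
\E\xi_i\ge\lambda+4\kappa,\qquad\Pr(\xi_i>u)\le\Delta e^{-u}.
\]
Along a subsequence it therefore converges in law to a stationary integrable process of mean at least $\lambda+4\kappa$.

From here on, a \emph{path} $P$ consists of a chain and a trajectory of $\ell$ edges, and $\pi(P)$ is its probability. Given $\epsilon>0$, call $P$ \emph{regular} if, for every $j$, any $j$ consecutive transitions satisfy
\[
\sum\xi_i>j(\lambda+3\kappa)-\epsilon\ell .
\]
By Birkhoff's theorem, with some probability $3p_0>0$ the averages of the limit process converge to a limit $\bar\xi\ge\lambda+3\kappa$. On that event, its partial sums equal $j\bar\xi+o(\ell)$ uniformly in $j\le\ell$. Regularity is an open condition on finitely many $\xi_i$. Hence $\pi(\text{regular})\ge p_0$ for each $\epsilon$, all large $\ell$, and then all large $n$. The constant $p_0$ depends on neither $\epsilon$ nor $\ell$.

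\emph{Step 3: a tilted channel.} The measure $e^{-l/2}W(dl)$ on $\mathbb R$ is even and has mass $B$. Restrict it to $[-L_0,L_0]$ and normalize it. The result has mean zero, and its relative entropy with respect to $W$ tends to $\lambda$ as $L_0\to\infty$. If $e^{-l/2}W(dl)$ is concentrated at $0$, take $L_0=0$. Otherwise, take $L_0$ large and apply a small exponential tilt that makes the mean negative.

In both cases, one obtains a law $Q$ on $[-L_0,L_0]$ whose density $\Lambda=dQ/dW$ satisfies $\E_Q\ln\Lambda<\lambda+\kappa$. There is also a constant $\sigma\in(0,1/4)$ with the following property. For $r=\lceil\sigma\ell\rceil$, a sum of $\ell-2r$ independent samples of $Q$ is at most $-2rL_0$ with probability tending to one. Fix $\epsilon=\kappa\sigma/8$.

The \emph{central} edges of a path are all but its first $r$ and last $r$ edges. Given the LLRs $(L_e)_{e\in E}$, call the path \emph{favorable} if
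\begin{itemize}
\item all its LLRs lie in $[-L_0,L_0]$;
\item its central LLRs sum to at most $-2rL_0$;
\item for every $j$, any $j$ consecutive edges satisfy $\prod\Lambda(L_e)\le e^{j(\lambda+2\kappa)+\epsilon\ell}$.
\end{itemize}
By the strong law of large numbers, this event has probability at least $1/2$ under $Q^{\otimes\ell}$ for large $\ell$.

\emph{Step 4: two moments.} Take $n$ so large that the girth exceeds $2\ell$. Independently of the LLRs, declare each vertex a \emph{terminal} with probability $q=e^{-\kappa r/2}$. If $P$ is regular and favorable and both its ends are terminals, put
\[
U(P)=\pi(P)\,q^{-2}\prod_{e\in P}\Lambda(L_e).
\]
Otherwise put $U(P)=0$. A change of measure gives $\E\sum_PU(P)\ge p_0/2$.

Write $P\sim P'$ if the two paths share an edge that is central in at least one of them. In particular, $P\sim P$. By the girth condition, the intersection of such a pair is a single subpath, say with $j$ edges. If the paths have a common end, this subpath joins that end to a central edge, so $j\ge r$. The terminals thus contribute to $\E[U(P)U(P')]$ a factor $1$ if there is no common end, and at most $q^{-2}\le e^{\kappa j}$ otherwise. Bound one copy of $\prod\Lambda$ over the shared edges by favorability. The remaining product has mean one, so
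\[
\E[U(P)U(P')]\le\pi(P)\pi(P')\,e^{j(\lambda+3\kappa)+\epsilon\ell}.
\]
For fixed $P$, there are at most $2\ell^3$ choices of the shared subpath, its direction, and its starting time in $P'$. For each choice, Step 2 shows that the regular paths $P'$ have total probability at most
\[
\frac1{\eta n}\,e^{-(j-1)(\lambda+3\kappa)+\epsilon\ell}.
\]
Summing over ordered pairs gives
\begin{equation}\label{second}
\E\sum_{P\sim P'}U(P)U(P')\le\frac{2\ell^3e^{\lambda+3\kappa+2\epsilon\ell}}{\eta n}.
\end{equation}
Let $\mathcal F$ be a largest family of paths with $U>0$ in which no two distinct paths are related by $\sim$. The Motzkin-Straus inequality \cite{MS} states that
\[
\Bigl(\sum_PU(P)\Bigr)^2\le|\mathcal F|\sum_{P\sim P'}U(P)U(P').
\]
With the Cauchy-Schwarz inequality and \eqref{second}, it gives
\[
\E|\mathcal F|\ge p_1n\ell^{-3}e^{-\kappa\sigma\ell/4},
\]
where $p_1>0$ does not depend on $\ell$.

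\emph{Step 5: codewords.} Let $\mathcal T$ be the set of terminals. At least $2^{|\mathcal F|-|\mathcal T|}$ subfamilies of $\mathcal F$ have an even number of ends at every terminal. The modulo-two sum of such a subfamily is a word of the cycle code. A central edge lies in only one path of $\mathcal F$, so it never cancels, and these words are distinct.

Each path contributes at most $-2rL_0$ to the LLR sum of the word through its central edges. It has $2r$ other edges, each with LLR at most $L_0$. So every one of these words has a non-positive LLR sum. By \eqref{equiv},
\[
\mathcal E\ge\E|\mathcal F|-\E|\mathcal T|\ge p_1n\ell^{-3}e^{-\kappa\sigma\ell/4}-|V|e^{-\kappa\sigma\ell/2}.
\]
For a large fixed $\ell$, this is $\Omega(n)$, a contradiction. \hfill$\square$

\section{Proof of Theorem \ref{stable}}\label{appB}

Put $\alpha_e=\Bh(a_e)$ and $\beta=\Bh(y)$, so that $\Bh(x_e)=z\alpha_{\bar e}$. The usual bound $\Bh(a\cn b)\le\Bh(a)+\Bh(b)$ is too weak when $z\rho$ is close to one. The proof shows that \eqref{low} improves it by a large quadratic term.

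\emph{Step 1: first bounds.} Every $x_f$ has $\E Z^2\le\h(W_\theta)\le\zeta^2z$, and the degrees of $\Gamma$ are at most $3/z$. So any check-node convolution of the $x_f$ at one vertex has $\Bh\le\sqrt3\,\zeta$. In particular, $\Bh(s)\le\sqrt3\,\zeta$. By \eqref{DE},
\[
\sqrt\beta=\Bh(b)\le\Bh(s)+2\beta .
\]
The hypothesis and \eqref{BH} give $\sqrt\beta<t^{1/8}<1/4$. Hence $\sqrt\beta\le2\Bh(s)$, and then
\begin{equation}\label{apriori}
\beta\le12\zeta^2,\qquad\Bh(s)\ge0.99\sqrt\beta,\qquad\alpha_e\le\sqrt3\,\zeta+3\beta\le2\zeta .
\end{equation}

\emph{Step 2: much of $\Bh(x_f)$ comes from small $Z$.} For a symmetric density $a$, the measure $\tilde a(dl)=e^{-l/2}a(dl)$ is even and has mass $\Bh(a)$. It gives mass $\E_a[Z;Z\le\zeta]$ to the set $\{l:1/\cosh(l/2)\le\zeta\}$. The measure $\tilde x_f$ is the ordinary convolution of $\tilde W_\theta$ and $\tilde a_{\bar f}$. For each $l_1$, at least half the mass of an even measure lies on $\{l_2:|l_1+l_2|\ge|l_1|\}$. Also, $\E_{W_\theta}[Z;Z>\zeta]\le\h(W_\theta)/\zeta\le\zeta z$. Therefore
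\[
\E_{x_f}[Z;Z\le\zeta]\ge\tfrac12(1-\zeta)z\alpha_{\bar f}\ge\tfrac13\Bh(x_f).
\]
The variable $Z_f$ of $x_f$ can thus be split into non-negative parts $Z_f'+Z_f''$, with $Z_f'\le\zeta$ and $\E Z_f'=\Bh(x_f)/3$.

\emph{Step 3: the gain at a check-node.} Fix $e$, and let $f,f'$ range over $\partial v(e)\setminus\{e\}$. Put
\[
A_e=\sum_f\Bh(x_f),\qquad q_f=\frac{\Bh(x_f)}{3\zeta}.
\]
By \eqref{apriori}, $\sum_fq_f\le2$. Let $R$ be a sum of independent Bernoulli variables with means $q_f$. The Euclidean norm is convex in each coordinate, so its mean does not decrease when each $Z_f'$ is replaced by a $\{0,\zeta\}$-valued variable with the same mean. With the triangle inequality, this gives
\[
\Bh\Bigl(\mathop{\cn}_fx_f\Bigr)\le\zeta\,\E\sqrt R+\tfrac23A_e=A_e-\zeta\,\E(R-\sqrt R).
\]
For $R\ge1$, one has $R-\sqrt R=R(R-1)/(R+\sqrt R)$. Given that two specified Bernoulli variables equal one, $R$ has mean at most $4$. Jensen's inequality for the convex decreasing function $1/(R+\sqrt R)$ then yields
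\[
\E(R-\sqrt R)\ge\frac16\sum_{f\ne f'}q_fq_{f'},
\]
where the sum is over ordered pairs. With $\kappa_0=1/(54\zeta)>18.5$, it follows that
\begin{equation}\label{gain}
\alpha_e\le A_e-\kappa_0A_e^2+\kappa_0\sum_f\Bh(x_f)^2+3\beta .
\end{equation}

\emph{Step 4: summing over the graph.} Put $T_e=\alpha_e+\alpha_e^2$. Since $\kappa_0z\le1$,
\[
A_e+\kappa_0\sum_f\Bh(x_f)^2\le z(KT)_e .
\]
Since $T_e\le1.002\,\alpha_e\le1.002(A_e+3\beta)$, one has $9T_e^2\le18.1A_e^2+163\beta^2$. Combining these bounds with \eqref{gain}, \eqref{apriori} and $\alpha_e^2\le T_e^2$ gives
\[
T_e+8T_e^2\le z(KT)_e+4\beta .
\]
For every $\eta>0$, $8T_e^2\ge\eta T_e-\eta^2/32$. Lemma \ref{tame}(b) now gives
\begin{equation}\label{last}
\Bh(s)\le\frac z{|V|}\sum_eT_e\le\frac{1+\eta}{1-3z}\Bigl(\frac{4\beta}\eta+\frac\eta{32}\Bigr).
\end{equation}
If $\beta>0$, take $\eta=10\sqrt\beta\le0.035$. Then $\Bh(s)\le0.74\sqrt\beta$, contrary to \eqref{apriori}. So $\beta=0$, and letting $\eta\to0$ in \eqref{last} gives $T=0$. All densities therefore equal $\Delta_\infty$. \hfill$\square$

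\section{Proof of Lemma \ref{sat}}\label{appC}

Write uncoupled density-evolution as $\mathsf u=\mathsf f(\mathsf v)$, $\mathsf v=\mathsf g(\mathsf u)$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Differentiating along mixtures, and using \eqref{dual} for the checks, gives
\begin{equation}\label{grad}
d\Phi_{\rm var}=\langle\mathsf f(\mathsf v),d\mathsf v\rangle,\qquad d\Phi_{\rm chk}=\langle d\mathsf u,\mathsf g(\mathsf u)\rangle .
\end{equation}
By \eqref{dual}, $\langle\cdot,\cdot\rangle$ is a scalar product with weights $\nu_e\gamma_j$ in the coordinates $1-M_j$. These coordinates lie in $[0,1]$ and do not decrease under degradation.

By monotonicity, it suffices to treat the chain in which only the bits at positions $i\le0$ are fixed to zero. Put
\[
\bar{\mathsf v}_i=\frac1w\sum_{j=0}^{w-1}\mathsf v_{i+j},\qquad\bar{\mathsf u}_i=\frac1w\sum_{j=0}^{w-1}\mathsf u_{i-j}.
\]
Start from $\mathsf u_i=\Delta_0$ for $i\ge1$. The densities improve with each iteration, and at each iteration they are increasingly degraded in $i$. Their limit satisfies
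\[
\mathsf v_i=\mathsf g(\bar{\mathsf u}_i),\qquad\mathsf u_i=\mathsf f(\bar{\mathsf v}_i)\ \ (i\ge1),\qquad\mathsf u_i=\Delta_\infty\ \ (i\le0).
\]
As $i\to\infty$, this profile tends to an uncoupled fixed-point $(\mathsf u^*,\mathsf v^*)$.

Both $\Phi_{\rm var}$ and $\Phi_{\rm chk}$ vanish at $\Delta_\infty$. Integrate \eqref{grad} along the segments between consecutive positions. Monotonicity of $\mathsf f$ and $\mathsf g$ gives
\begin{align*}
\Phi_{\rm chk}(\mathsf u^*)&\ge\sum_i\langle\bar{\mathsf u}_{i+1}-\bar{\mathsf u}_i,\mathsf v_i\rangle,\\
\Phi_{\rm var}(\mathsf v^*)&\ge\sum_i\langle\mathsf f(\bar{\mathsf v}_{i-1}),\bar{\mathsf v}_i-\bar{\mathsf v}_{i-1}\rangle .
\end{align*}
The coordinates of $\bar{\mathsf v}_i-\bar{\mathsf v}_{i-1}$ lie in $[0,1/w]$. By telescoping, replacing $\mathsf f(\bar{\mathsf v}_{i-1})$ with $\mathsf f(\bar{\mathsf v}_i)$ increases the last sum by at most $\sum_e\nu_e/w$. Replacing $\mathsf f(\bar{\mathsf v}_i)$ with $\mathsf u_i$ does not increase it. Finally,
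\[
\sum_{i\le I}\bigl[\langle\mathsf u_i,\bar{\mathsf v}_i-\bar{\mathsf v}_{i-1}\rangle+\langle\bar{\mathsf u}_{i+1}-\bar{\mathsf u}_i,\mathsf v_i\rangle\bigr]
=\frac1w\Bigl[\langle\mathsf u_{I+1},\mathsf v_I\rangle+\sum_{i=I-w+2}^{I}\langle\mathsf u_i,\mathsf v_{i+w-1}\rangle\Bigr],
\]
which tends to $\langle\mathsf u^*,\mathsf v^*\rangle$ as $I\to\infty$. Hence
\[
\Phi(\mathsf u^*,\mathsf v^*)\ge-\frac1w\sum_e\nu_e>-\gamma .
\]
So $(\mathsf u^*,\mathsf v^*)$ is perfect, and by monotonicity in $i$, so is every $(\mathsf u_i,\mathsf v_i)$. \hfill$\square$

\end{document}
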